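# ON MONOTONE PROBLEMS IN MUSIELAK–ORLICZ SPACES WITHOUT Δ₂ OR DENSITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the solvability of variational inequalities governed by a pointwise maximal monotone relation that depends only measurably on the point. Two hypotheses are made: the energy is superlinear, and a weak symmetry condition holds. The second is satisfied by every odd operator, whatever its growth, and under the usual Musielak–Orlicz structure conditions. The inequality is tested against regular fields, which need not be dense in the energy space. It follows that monotone elliptic and parabolic systems of Musielak–Orlicz type have distributional solutions with the energy inequality on every bounded open set. The even N-function and its conjugate must be integrable in the point, but neither a Δ₂-condition nor any continuity in the point is required.

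*2020 Mathematics Subject Classification.* Primary 47J20; Secondary 47H05, 35J60, 35K59, 46E30.

*Key words and phrases.* Variational inequalities, monotone operators, nonreflexive spaces, Musielak–Orlicz spaces, Lavrentiev phenomenon.

## 1. INTRODUCTION

In what follows, $(S,\mu)$ is a complete finite measure space, and $L^r$ denotes a Lebesgue space of scalar or vector functions on it. For $x\in S$, let $A(x)\subset\mathbb R^N\times\mathbb R^N$ be maximal monotone and measurable in $x$. Let $\Pi$ be a nonempty convex set of bounded fields, let $\Omega$ be its closure in $L^1$, and let $f$ be a bounded field. More general data will be admitted later.

We study the following variational inequality: find $y\in\Omega$ and $\sigma\in L^1$, with $\sigma\cdot y\in L^1$, such that

$$(y(x),\sigma(x))\in A(x)\ \text{ a.e.},\qquad \int_S(\sigma-f)\cdot(\eta-y)\,d\mu\ge0\quad\forall\eta\in\Pi. \tag{1}$$

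If $S$ is a bounded open set $G\subset\mathbb R^d$ and $\Pi=\{D\varphi:\varphi\in C_c^\infty(G;\mathbb R^m)\}$, then (1) is the Dirichlet problem

$$\operatorname{div}A(x,Du)=\operatorname{div}f\ \text{ in }G,\qquad u=0\ \text{ on }\partial G, \tag{2}$$

together with the energy inequality. When $A$ grows rapidly, slowly, or differently at different points, the natural energy space need not be reflexive. Monotonicity and coercivity do not imply solvability in a general nonreflexive space (see [13]).

Djafari Rouhani and Khan [10], building on Browder and Ton [3], approached variational inequalities in an arbitrary Banach space $Y$ through a linear map $\zeta$ from a reflexive space $X$ into $Y$. Orlicz spaces are among their examples. They obtain a solution, tested against the admissible elements of $\zeta(X)$, provided that the regularized solutions stay bounded in $X$. This forces the solution itself into $\zeta(X)$. A density hypothesis then enlarges the set of test elements.

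If the solution is less regular than the test functions, density becomes an issue for existence itself, because Minty's argument tests the limit equation with the solution. For isotropic growth independent of $x$, Gossez [14] proved the required density on domains with the segment property; see [15] for inequalities. For a general N-function $M(x,\xi)$, density can fail. This is the Lavrentiev phenomenon (see [21]).

Accordingly, the existence theorems for (2) in Musielak–Orlicz spaces that we know of assume one of two things. Either $M$ or its conjugate satisfies the Δ₂-condition, or $M$ satisfies a continuity or balance condition in $x$ which restores density (see [4], [16] and the monograph [7]). For parabolic equations, [5] removes continuity in time but retains it in space, and [1] treats measurable exponents bounded away from $1$ and $\infty$. For nonvariational systems of $p,q$-growth, the gap between the exponents is restricted (see [8]). Even for autonomous convex vectorial integrals, the approximation results of [17] on Lipschitz domains need restrictions on the exponents.

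Our purpose is to show that existence requires neither of these two assumptions. We solve (1) whenever the energy $\sigma\cdot\xi$ is superlinear on $A(x)$ and a weak symmetry condition holds. These are hypotheses (H1) and (H2) below. The solutions can be chosen to depend monotonically on $f$, and continuously if $A$ is single-valued and strictly monotone. The parabolic problem is solved under the same two hypotheses.

The method is to embed the test pairs into a maximal dissipative subset of a *convex class* of pairs of finite energy. Maximality makes the solution an admissible test pair, and this replaces density. Working in the convex class, rather than in its linear span, gives lower semicontinuity, and this replaces reflexivity. The use of maximal extensions goes back to Debrunner and Flor [9] and Browder [2]. The convexification of a monotone graph and its combination with minimax arguments are due to Fitzpatrick [12], Simons [20], Burachik and Svaiter [6] and Penot [18].

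Section 2 contains the hypotheses and two auxiliary facts. In Section 3 we prove the existence and stability theorems, treat elliptic and parabolic systems, and give examples. Section 4 records the limitations of the method.

## 2. PRELIMINARIES

For $a=(\xi,\sigma)$ and $a'=(\xi',\sigma')$ in $\mathbb R^N\times\mathbb R^N$, put

$$q(a)=\xi\cdot\sigma,\qquad [a,a']=\xi\cdot\sigma'+\xi'\cdot\sigma .$$

Then $q(a-a')=q(a)-[a,a']+q(a')$. Nothing below changes if $N$ takes different values on finitely many parts of $S$.

**Definition 2.1.** The set $A(x)$ is *monotone* if $q(a-a')\ge0$ for all $a,a'\in A(x)$. It is *maximal monotone* if, in addition, it has no proper monotone extension.

By Minty's theorem, for each $v\in\mathbb R^N$ there is exactly one point $a(x,v)=(\xi,\sigma)\in A(x)$ with $\xi+\sigma=v$, and it depends continuously on $v$. Measurability of $A$ means that each $a(\cdot,v)$ is measurable. The graph of a monotone Carathéodory function is maximal monotone and measurable (see [19, Chapters 12 and 14]).

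For a measurable pair $w=(\eta,\tau)$, put $Jw(x)=a(x,\eta(x)+\tau(x))$. The two components of $Jw-w$ are opposite, so

$$Jw(x)\in A(x),\qquad q(Jw-w)\le0. \tag{3}$$

The following hypotheses are in force from now on. They are required for almost every $x$ and all $a,a'\in A(x)$.

**(H1)** For every $R>0$ there is a nonnegative $c_R\in L^1$ such that $q(a)\ge R|a|-c_R(x)$.

**(H2)** There are $K\ge0$ and $k_0\in L^1$ such that $[a,a']\ge-K\big(q(a)+q(a')\big)-k_0(x)$.

Monotonicity says that $[a,a']\le q(a)+q(a')$, and (H2) is a bound from the other side. If $A(x)=-A(x)$, it holds with $K=1$ and $k_0=0$.

**Definition 2.2.** A measurable pair $h=(\eta,\tau)$ is *subordinate* if for every $\varepsilon>0$ there is $k_\varepsilon\in L^1$ such that, almost everywhere,

$$|\eta(x)\cdot\sigma|+|\tau(x)\cdot\xi|\le\varepsilon\,\xi\cdot\sigma+k_\varepsilon(x)\qquad\forall(\xi,\sigma)\in A(x).$$

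The subordinate pairs form a linear space $H$. It contains $L^\infty$ by (H1). If it contains $(\eta,\tau)$, it also contains $(\eta,0)$ and $(0,\tau)$.

**Definition 2.3.** Let $P(x,\cdot)$ be the function whose epigraph is the closed convex hull of $\{(a,t):a\in A(x),\ t\ge q(a)\}$.

The function $P$ is jointly measurable. Indeed, let $(z_j(x),t_j(x))$ enumerate the rational convex combinations of the points $(a(x,v),q(a(x,v)))$ with $v\in\mathbb Q^N$. Since $t_j\ge-c_1$,

$$P(x,z)=\sup_n\inf_j\big(t_j(x)+n|z-z_j(x)|\big).$$

We usually suppress $x$.

**Lemma 2.1.** *For almost every $x$, whenever $P(z)$ and $P(z')$ are finite,*

$$P(z)\ge R|z|-c_R, \tag{4}$$

$$-K\big(P(z)+P(z')\big)-k_0\le[z,z']\le P(z)+P(z'), \tag{5}$$

*and, for any given $h\in H$ and $\varepsilon>0$,*

$$|[z,h]|\le\varepsilon P(z)+k_\varepsilon . \tag{6}$$

*Moreover, $P(z)\ge q(z)$, with equality if and only if $z\in A(x)$.*

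*Proof.* The inequalities hold for points of $A(x)$ when $P$ is replaced by any number not smaller than $q$. They persist under convex combinations and limits, taken in each variable separately. This proves (4)–(6).

Taking $z'=z$ in (5) gives $P\ge q$. Hence $P=q$ on $A(x)$. Conversely, if $P(z)=q(z)$, then

$$q(z-a)=P(z)+P(a)-[z,a]\ge0\qquad\forall a\in A(x),$$

and $z\in A(x)$ by maximality. $\square$

We shall use the following variant of a theorem of Fan, Glicksberg and Hoffman [11].

**Theorem 2.1.** *Let $Z$ be a convex subset of a Banach space, and let $\mathcal F$ be a family of convex functions $Z\to(-\infty,\infty]$. Assume the following.*

*(a) Some $F_*\in\mathcal F$ is bounded below, the set $\{F_*\le1\}$ is weakly compact, and every $F\in\mathcal F$ is weakly lower semicontinuous on this set.*

*(b) For all $F_1,\dots,F_n\in\mathcal F$, $\lambda_*>0$ and $\lambda_i\ge0$, there is $z\in Z$ at which $F_*,F_1,\dots,F_n$ are finite and $\lambda_*F_*(z)+\sum\lambda_iF_i(z)\le0$.*

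*Then there is $z\in Z$ with $F(z)\le0$ for every $F\in\mathcal F$.*

*Proof.* By compactness it suffices, given $F_0=F_*,F_1,\dots,F_n$ and $\delta\in(0,1]$, to find a point where all these functions are at most $\delta$. Let $Z'$ be the nonempty convex set on which they are all finite. If there is no such point, separate $(-\infty,\delta]^{n+1}$ from the convex set

$$\{r\in\mathbb R^{n+1}:\text{there is }z\in Z'\text{ with }r_i\ge F_i(z)\text{ for all }i\}.$$

This gives a convex combination $F$ of the $F_i$ with $F\ge\delta$ on $Z'$. Since $F_*$ is bounded below, $F+sF_*>0$ on $Z'$ for small $s>0$. This contradicts (b). $\square$

## 3. SOLVABILITY

Put

$$\mathcal D=\{z\in L^1:P(z)\in L^1\},\qquad \mathcal E(z)=\int P(z),\qquad \mathcal D_r=\{z\in\mathcal D:\mathcal E(z)\le r\}.$$

The set $\mathcal D$ is convex. It contains $J0$, by (3) and (H1). The class of pairs in which we work is

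$$\mathcal W=\{\theta z+h:\ 0\le\theta\le1,\ z\in\mathcal D,\ h\in H\}.$$

Let $\mathcal W^\circ$ consist of the elements having such a representation with $\theta<1$. Both sets are convex and invariant under translation by $H$. A convex combination of elements of $\mathcal W$ lies in $\mathcal W^\circ$ if it gives positive weight to an element of $\mathcal W^\circ$.

Write $Q(w)=\int q(w)$. For $w\in\mathcal W$ and $z\in\mathcal D$, define

$$\Phi_w(z)=\int\big(P(z)-[z,w]+q(w)\big)=\big(\mathcal E(z)-Q(z)\big)+Q(z-w). \tag{7}$$

The first lemma shows that these integrals exist. It also shows that $\Phi_w$ is lower semicontinuous, although the pairing with $w$ need not be continuous.

**Lemma 3.1.** *(i) $\mathcal W\subset L^1$, and $[w,w']\in L^1$ for all $w,w'\in\mathcal W$.*

*(ii) Each $\mathcal D_r$ is weakly compact in $L^1$. For $w\in\mathcal W$, the function $\Phi_w$ is convex, and it is weakly lower semicontinuous on $\mathcal D_r$.*

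*(iii) If $w\in\mathcal W^\circ$, there are $c>0$ and $k\in L^1$ such that, almost everywhere,*

$$P(z)-[z,w]+q(w)\ge cP(z)-k\qquad\forall z\in\mathbb R^{2N}.$$

*Proof.* (i) The bracket of two elements of $\mathcal D$ is integrable by (5). The bracket of an element of $\mathcal D$ with an element of $H$ is integrable by (6).

For $h\in H$, formula (3) gives $q(h)\le[Jh,h]-q(Jh)$. By Definition 2.2 with $\varepsilon=1$, the right side has an integrable majorant. Given $(\eta,\tau),(\eta',\tau')\in H$, apply this to $h=(\eta,\pm\tau')$. We obtain $\eta\cdot\tau'\in L^1$. Taking one of the two pairs constant also gives $H\subset L^1$.

(ii) For $z\in\mathcal D_r$ and measurable $E\subset S$, (4) yields

$$\int_EP(z)\le r+\|c_1\|_1,\qquad \int_E|z|\le\frac1R\Big(r+\|c_1\|_1+\int_Ec_R\Big).$$

Thus $\mathcal D_r$ is bounded and equi-integrable. It is convex, and it is closed by Fatou's lemma. The Dunford–Pettis theorem gives weak compactness.

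Convexity of $\Phi_w$ is clear. It therefore suffices to check lower semicontinuity along a sequence $z_n\in\mathcal D_r$ converging to $z$ in $L^1$ and almost everywhere. Write $w=\theta z'+h$. By (6), the functions $[z_n,h]$ are equi-integrable, so their integrals converge to $\int[z,h]$. By (4) and (5),

$$P(z_n)-\theta[z_n,z']\ge(1-\theta)P(z_n)-\theta P(z')\ge-c_1-|P(z')|.$$

Fatou's lemma applies to the left side and proves the assertion.

(iii) Write $w=\theta z'+h$ with $\theta<1$, and put $c=(1-\theta)/2$. By (5) and (6), $[z,w]\le(\theta+c)P(z)+\theta P(z')+k_c$. Since $q(w)\in L^1$, the claim follows. $\square$

We record two identities. For a convex combination $\bar w=\sum\lambda_iw_i$ in $\mathcal W$,

$$\sum_i\lambda_i\Phi_{w_i}(z)=\Phi_{\bar w}(z)+\frac12\sum_{i,j}\lambda_i\lambda_jQ(w_i-w_j). \tag{8}$$

For $h\in H$,

$$\Phi_{w+h}(z)=\Phi_w(z)-\int[z-w,h]+Q(h). \tag{9}$$

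A set $\mathcal C\subset\mathcal W$ is called *dissipative* if $Q(w-w')\le0$ for all $w,w'\in\mathcal C$. For a closed convex set $\Omega\subset L^1$, let $\mathcal W_\Omega$ consist of the pairs in $\mathcal W$ whose first component belongs to $\Omega$.

**Proposition 3.1.** *Let $\mathcal C\subset\mathcal W_\Omega$ be dissipative and meet $\mathcal W^\circ$. Then there is $z=(y,\sigma)\in\mathcal D$ such that $y\in\Omega$ and $\Phi_w(z)\le0$ for all $w\in\mathcal C$.*

*Proof.* Fix $w_0\in\mathcal C\cap\mathcal W^\circ$. We apply Theorem 2.1 with $Z=\mathcal D$ and $F_*=\Phi_{w_0}$. The family $\mathcal F$ consists of the $\Phi_w$ with $w\in\mathcal C$, and of the functions

$$L_\tau(y,\sigma)=\int\tau\cdot y-\sup_{\eta\in\Omega}\int\tau\cdot\eta,$$

where $\tau\in L^\infty$ and the supremum is finite. Condition (a) follows from Lemma 3.1.

Consider a combination as in (b), normalized so that the weights of the functions $\Phi_w$ add up to one. Let $\bar w$ be the corresponding convex combination of elements of $\mathcal C$. Then $\bar w\in\mathcal W^\circ$, and its first component $\bar\eta$ lies in $\Omega$. By (8), dissipativity and (9), there is $\tau\in L^\infty$ such that the combination is bounded above by

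$$\Phi_{\bar w}(z)+\int\tau\cdot(y-\bar\eta)=\Phi_{\tilde w}(z),\qquad \tilde w=\bar w-(0,\tau)\in\mathcal W^\circ .$$

Take $z=J\tilde w$. Since $P(z)=q(z)$, Lemma 3.1(iii) and (3) give

$$cP(z)-k\le q(z-\tilde w)\le0 .$$

Together with (4), this shows that $z\in\mathcal D$ and $\Phi_{\tilde w}(z)\le0$. Thus (b) holds.

Theorem 2.1 now provides a point at which all members of $\mathcal F$ are nonpositive. Its first component belongs to $\Omega$ by the Hahn–Banach theorem. $\square$

The pair obtained in Proposition 3.1 need not lie on $A(x)$. We now show that it does when $\mathcal C$ is maximal. This gives our main result.

**Theorem 3.1.** *Assume (H1) and (H2). Let $\Omega\subset L^1$ be closed and convex. Let $B$ be a nonempty set of subordinate pairs $(\eta,\tau)$ with $\eta\in\Omega$, such that*

$$\int(\tau-\tau')\cdot(\eta-\eta')\ge0\qquad\forall(\eta,\tau),(\eta',\tau')\in B.$$

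*Then to every $f$ with $(0,f)\in H$ one can assign $y_f\in\Omega$ and $\sigma_f\in L^1$ so that $(y_f,\sigma_f)\in A(x)$ almost everywhere, $\sigma_f\cdot y_f\in L^1$, and*

$$\int(\sigma_f+\tau-f)\cdot(\eta-y_f)\ge0\qquad\forall(\eta,\tau)\in B. \tag{10}$$

*The assignment can be made so that, for any two such data $f$ and $f'$,*

$$\int(\sigma_f-\sigma_{f'})\cdot(y_f-y_{f'})\le\int(f-f')\cdot(y_f-y_{f'}). \tag{11}$$

*In particular, taking $B=\Pi\times\{0\}$, problem (1) is solvable.*

*Proof.* The set $\mathcal C_0=\{(\eta,-\tau):(\eta,\tau)\in B\}$ is dissipative and is contained in $\mathcal W_\Omega\cap\mathcal W^\circ$. By Zorn's lemma, it lies in a maximal dissipative subset $\mathcal C$ of $\mathcal W_\Omega$. Fix this set for all $f$.

Put $h=(0,f)$. Proposition 3.1, applied to $\mathcal C+h$, gives $z=(y_f,\sigma_f)\in\mathcal D$ with $y_f\in\Omega$. By (7),

$$\big(\mathcal E(z)-Q(z)\big)+Q(z-h-w)\le0\qquad\forall w\in\mathcal C. \tag{12}$$

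The first term is nonnegative by Lemma 2.1. Hence $\mathcal C\cup\{z-h\}$ is dissipative. Since $z-h\in\mathcal W_\Omega$, maximality implies $z-h\in\mathcal C$.

We may therefore take $w=z-h$ in (12). This gives $\mathcal E(z)=Q(z)$, so $P(z)=q(z)$ almost everywhere. By Lemma 2.1, $z(x)\in A(x)$ almost everywhere.

Finally, the dissipative set $\mathcal C$ contains $\mathcal C_0$ and all the pairs $(y_f,\sigma_f-f)$. This yields (10) and (11). $\square$

Inequality (11) makes the selected solutions stable under perturbations of the data.

**Theorem 3.2.** *In Theorem 3.1, suppose that each $A(x)$ is the graph of a continuous, strictly monotone map $A(x,\cdot):\mathbb R^N\to\mathbb R^N$. If $(0,f)\in H$, $f_n\to f$ almost everywhere and $\sup_n\|f_n-f\|_\infty<\infty$, then $y_{f_n}\to y_f$ and $\sigma_{f_n}\to\sigma_f$ in $L^1$.*

*Proof.* Write $z_n=(y_n,\sigma_n)$ and $z=(y,\sigma)$ for the solutions. Fix $(\eta,\tau)\in B$ and put $w=(\eta,f-\tau)\in\mathcal W^\circ$. By (10),

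$$\Phi_w(z_n)\le\|f_n-f\|_\infty\|y_n-\eta\|_1 .$$

Lemma 3.1(iii) and (4) now bound $\mathcal E(z_n)$ in terms of $\sup_n\|f_n-f\|_\infty$. In particular, $(z_n)$ is bounded in $L^1$ and equi-integrable. By (11) and Egorov's theorem,

$$0\le\int q(z_n-z)\le\int|f_n-f|\,|y_n-y|\to0 .$$

Hence every subsequence has a further subsequence along which $q(z_n-z)\to0$ almost everywhere.

At a point where $|y_n-y|\ge\rho>0$, monotonicity along the segment from $y$ to $y_n$ gives

$$q(z_n-z)\ge\min_{|v|=\rho}\big(A(x,y+v)-A(x,y)\big)\cdot v>0 .$$

Consequently $y_n\to y$, and then $\sigma_n\to\sigma$, almost everywhere along the further subsequence. Vitali's theorem completes the proof. $\square$

For the next three statements, $G\subset\mathbb R^d$ is an arbitrary bounded open set, unknown functions take values in $\mathbb R^m$, and $N=md$.

**Theorem 3.3.** *Let $S=G$ and assume (H1) and (H2). Let $g\in W^{1,1}(G)$ and $(Dg,f)\in H$. Then there are $u\in g+W_0^{1,1}(G)$ and $\sigma\in L^1$ such that $(Du,\sigma)\in A(x)$ almost everywhere, $\sigma\cdot Du\in L^1$, and*

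$$\operatorname{div}\sigma=\operatorname{div}f\ \text{ in distributions},\qquad \int_G(\sigma-f)\cdot(Du-Dg)\le0 .$$

*If $A$ is as in Theorem 3.2, the same holds with $f$ replaced by $f+b(x,u)$, for any bounded Carathéodory function $b$.*

*Proof.* The set $\Omega=\{Du:u\in g+W_0^{1,1}\}$ is closed in $L^1$ by Poincaré's inequality. Apply Theorem 3.1 with $B=\{(Dg+D\varphi,0):\varphi\in C_c^\infty(G)\}$. The part of (10) which is linear in $\varphi$ must vanish, and this is the equation. Taking $\varphi=0$ gives the energy inequality.

For the last assertion, send $v\in L^1$ to the selected solution $u$ with datum $f+b(\cdot,v)$. This map is continuous in $L^1$, by Theorem 3.2 and a subsequence argument. By the energy bound in that proof, $u-g$ stays in a bounded subset of $W_0^{1,1}$, which is relatively compact in $L^1$. Schauder's theorem gives a fixed point. $\square$

We turn to evolution problems. Here a further argument is needed to obtain the energy inequality at every time. The symbols $D$ and $\operatorname{div}$ refer to the space variables, and $\|\cdot\|$ is the norm of $L^2(G)$. We first construct a relaxed solution on one time interval.

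**Proposition 3.2.** *Let $I=(s_0,s_1)$ and $S=I\times G$. Let $w=(Dv,\tau)\in\mathcal W^\circ$ with $v\in L^1(I;W_0^{1,1})$, and let $U_0\in L^2(G)$. Then there are $U\in L^1(I;W_0^{1,1})$, $\rho\in L^1$ and $U_1\in L^2(G)$ such that $z=w+(DU,\rho)\in\mathcal D$,*

$$\int_S(\rho\cdot D\varphi-U\cdot\partial_t\varphi)=\int_GU_0\cdot\varphi(s_0)-\int_GU_1\cdot\varphi(s_1)\qquad\forall\varphi\in C_c^\infty(\bar I\times G), \tag{13}$$

*and*

$$\Phi_w(z)+\tfrac12\|U_1\|^2-\tfrac12\|U_0\|^2\le0. \tag{14}$$

*Proof.* Adjoin a disjoint copy of $G$ to $S$, and place on it the graph of the identity of $\mathbb R^m$. Hypotheses (H1) and (H2) persist. On this copy, all $L^2$ pairs are subordinate, while $P=q$ on the diagonal and $P=\infty$ elsewhere. Extend $w$ to $\hat w\in\mathcal W^\circ$ by the value $2^{-1/2}(-U_0,U_0)$.

For each $\varphi$, choose a bounded smooth field $\tau_\varphi$, linear in $\varphi$, with $\operatorname{div}\tau_\varphi=\partial_t\varphi$. One is obtained by integrating in $x_1$. Define

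$$h_\varphi=\begin{cases}(D\varphi,\tau_\varphi)&\text{on }S,\\ 2^{-1/2}\big(\varphi(s_1)+\varphi(s_0),\ \varphi(s_1)-\varphi(s_0)\big)&\text{on the copy of }G.\end{cases}$$

Integration by parts gives $Q(h_\varphi)=0$, so the set of all $\hat w+h_\varphi$ is dissipative. Let $\Omega$ consist of the integrable fields whose restriction to $S$ is the gradient of an element of $L^1(I;W_0^{1,1})$.

Proposition 3.1 gives a pair $\hat z$. It has the form $w+(DU,\rho)$ on $S$, and the form $2^{-1/2}(U_1,U_1)$ on the copy of $G$, with $U_1\in L^2$. By (9),

$$\Phi_{\hat w}(\hat z)\le\int[\hat z-\hat w,h_\varphi]=\int_S(\rho\cdot D\varphi-U\cdot\partial_t\varphi)+\int_G\big(U_1\cdot\varphi(s_1)-U_0\cdot\varphi(s_0)\big).$$

The right side is linear in $\varphi$ and bounded below, so it vanishes. This proves (13). The remaining inequality $\Phi_{\hat w}(\hat z)\le0$ is (14). $\square$

**Theorem 3.4.** *Let $S=(0,T)\times G$, and let $A(t,x)$ satisfy (H1) and (H2). Let $(0,f)\in H$ and $u_0\in L^2(G)$. Then there are $u\in L^1(0,T;W_0^{1,1})$, weakly continuous from $[0,T]$ into $L^2(G)$, and $\sigma\in L^1$ such that $(Du,\sigma)\in A(t,x)$ almost everywhere, $\sigma\cdot Du\in L^1$,*

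$$\partial_tu=\operatorname{div}(\sigma-f)\ \text{ in distributions},\qquad u(0)=u_0,$$

*and*

$$\tfrac12\|u(t)\|^2+\int_0^t\!\!\int_G(\sigma-f)\cdot Du\le\tfrac12\|u_0\|^2\qquad\forall t\in[0,T]. \tag{15}$$

*Proof.* Let $Z$ be the convex set of pairs $z=(Du,\sigma)\in\mathcal D$, with $u\in L^1(0,T;W_0^{1,1})$, such that for every $\psi\in C_c^\infty(G)$ and almost every $t$,

$$\int_Gu(t)\cdot\psi=\int_Gu_0\cdot\psi-\int_0^t\!\!\int_G(\sigma-f)\cdot D\psi . \tag{16}$$

The right side defines $u(t)$ as a distribution for every $t\in[0,T]$. Its norm $\|u(t)\|\in[0,\infty]$ is a convex, weakly lower semicontinuous function of $z$. Put $w_0=(0,f)$ and

$$F_t(z)=\int_0^t\!\!\int_G\big(P(z)-f\cdot Du\big)+\tfrac12\|u(t)\|^2-\tfrac12\|u_0\|^2 .$$

The integral here is $\Phi_{w_0}(z)$, computed on $(0,t)\times G$. Let $Z_0$ be the convex set on which $F_t\le0$ for every $t$. Choose a maximal dissipative subset $\mathcal C$ of $Z_0$. At this stage both sets might be empty.

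We apply Theorem 2.1 to the functions $F_t$, $0<t\le T$, and $\Phi_w$, $w\in\mathcal C$, with $F_*=F_T$. Each $Z\cap\mathcal D_r$ is weakly closed, so (a) follows from Lemma 3.1. By (8), a combination as in (b) is bounded above by

$$\alpha\Phi_w+\sum_{j=1}^n\alpha_jF_{t_j}, \tag{17}$$

where

$$0=t_0<t_1<\dots<t_n=T,\qquad \alpha,\alpha_j\ge0,\qquad\alpha_n>0,\qquad w=(Dv,\tau)\in Z_0.$$

If $\alpha=0$, we take $w=w_0$ and $v=0$ instead. Put

$$\omega_i=\sum_{j\ge i}\alpha_j,\qquad \theta_i=\frac{\alpha}{\alpha+\omega_i}<1,\qquad w_i=\theta_iw+(1-\theta_i)w_0\in\mathcal W^\circ .$$

Write $\Delta_i\chi=\chi(t_i)-\chi(t_{i-1})$, and let $\Phi^i$ denote the functional (7) on $(t_{i-1},t_i)\times G$.

We construct $z$ on these cylinders successively, starting from $u(0)=u_0$. On the $i$th cylinder, apply Proposition 3.2 to $w_i$, with $U_0=u(t_{i-1})-\theta_iv(t_{i-1})$, and set $u=\theta_iv+U$. The second component of $w_i-w_0$ is $\theta_i(\tau-f)$. Hence (13) and the equation for $v$ show that (16) holds. We obtain $z\in Z$ with every $u(t_i)\in L^2(G)$, and (14) becomes

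$$\Phi^i_{w_i}(z)+\tfrac12\Delta_i\|u-\theta_iv\|^2\le0. \tag{18}$$

Put

$$\beta(t)=\int_0^t\!\!\int_Gq(w-w_0)+\tfrac12\|v(t)\|^2-\tfrac12\|v(0)\|^2 .$$

Then $\beta(0)=0$. If $\alpha>0$, the inequality $q\le P$ gives $\beta(t)\le F_t(w)\le0$. If $\alpha=0$, then $\beta=0$. Now use (8) and the identity

$$\theta\|u-v\|^2+(1-\theta)\|u\|^2=\|u-\theta v\|^2+\theta(1-\theta)\|v\|^2 .$$

After multiplication by $\alpha+\omega_i$, inequality (18) reads

$$\alpha\Big(\Phi_w^i(z)+\tfrac12\Delta_i\|u-v\|^2\Big)+\omega_i\big(F_{t_i}(z)-F_{t_{i-1}}(z)\big)\le\gamma_i\,\Delta_i\beta,\qquad \gamma_i=\frac{\alpha\omega_i}{\alpha+\omega_i}.$$

The numbers $\gamma_i$ are nonnegative and nonincreasing. Put $\gamma_{n+1}=0$ and sum over $i$. Since $u(0)=v(0)$ when $\alpha>0$,

$$\alpha\Phi_w(z)+\frac\alpha2\|u(T)-v(T)\|^2+\sum_j\alpha_jF_{t_j}(z)\le\sum_i(\gamma_i-\gamma_{i+1})\beta(t_i)\le0 .$$

Thus (17) is nonpositive at $z$, and (b) holds.

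Theorem 2.1 now gives a pair, again denoted by $z$, such that $z\in Z_0$ and $\Phi_w(z)\le0$ for all $w\in\mathcal C$. By (7), $\mathcal C\cup\{z\}$ is dissipative, so $z\in\mathcal C$. Therefore $\mathcal E(z)-Q(z)=\Phi_z(z)\le0$. By Lemma 2.1, $z\in A(t,x)$ and $P(z)=\sigma\cdot Du$ almost everywhere.

The inequalities $F_t(z)\le0$ are now (15). They bound $u(t)$ in $L^2(G)$, and (16) then gives weak continuity. $\square$

We close this section with some classes of operators satisfying (H1) and (H2).

**Example 3.1.** Let $M:S\times\mathbb R^N\to[0,\infty)$ be a Carathéodory function, convex and even in its second variable, with $M(x,0)=0$. Let $M^*$ be its conjugate. Assume that $M(\cdot,\eta)$ and $M^*(\cdot,\eta)$ are integrable for each $\eta\in\mathbb R^N$. Suppose that, for some $c>0$ and $k\in L^1$,

$$\sigma\cdot\xi\ge c\big(M(x,c\xi)+M^*(x,c\sigma)\big)-k(x)\qquad\forall(\xi,\sigma)\in A(x). \tag{19}$$

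We have $M(x,\xi)\ge R|\xi|-\sup_{|\eta|\le R}M^*(x,\eta)$, and the supremum is integrable by convexity. The same holds with $M$ and $M^*$ interchanged. This gives (H1). Young's inequality

$$c^2|\sigma\cdot\xi'|\le M(x,c\xi')+M^*(x,c\sigma)$$

gives (H2). It also shows that $(\eta,\tau)$ is subordinate whenever $M(\cdot,\lambda\eta)$ and $M^*(\cdot,\lambda\tau)$ are integrable for every $\lambda>0$.

Thus Theorems 3.1, 3.3 and 3.4 apply, and their solution pairs belong to $L^M\times L^{M^*}$. No Δ₂-condition and no continuity of $M$ in space or time have been used.

The structure conditions are often written, as in [7], in the form

$$M(x,c_1\xi)\le A(x,\xi)\cdot\xi,\qquad M^*(x,c_2A(x,\xi))\le c_3M(x,c_4\xi).$$

These imply (19). Indeed, for $\sigma=A(x,\xi)$, monotonicity and Young's inequality give

$$\sigma\cdot\eta\le\sigma\cdot\xi+A(x,\eta)\cdot(\eta-\xi)\le C\,\sigma\cdot\xi+CM(x,c_4\eta).$$

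Taking the supremum over $\eta$ yields $M^*(x,\sigma/(Cc_4))\le\sigma\cdot\xi$. $\square$

**Example 3.2.** Let $A(x,\xi)$ be a Carathéodory function which is monotone and odd in $\xi$. Assume that, uniformly in $x$, it is bounded on bounded sets and

$$A(x,\xi)\cdot\xi/|\xi|\to\infty\qquad\text{as }|\xi|\to\infty.$$

Oddness gives (H2). Testing monotonicity against all $\eta$ with $|\eta|\le2R$ gives

$$2R|A(x,\xi)|\le A(x,\xi)\cdot\xi+C_R(1+|\xi|),$$

and (H1) follows. In particular, let $A:\mathbb R^{m\times d}\to\mathbb R^{m\times d}$ be continuous, odd, monotone and superlinear in this sense. Then $\operatorname{div}A(Du)=0$ has a weak solution on every bounded open set, for all Lipschitz boundary data. There is no upper growth condition. $\square$

**Example 3.3.** Let $a(t,x)\ge0$ be bounded and measurable, and let $\Lambda(t,x)$ be a bounded measurable field of skew-symmetric linear maps on $\mathbb R^{m\times d}$. The operator

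$$A(t,x,\xi)=\Big(\frac{\log(1+|\xi|)}{|\xi|}+a(t,x)e^{|\xi|^2}\Big)\xi+\Lambda(t,x)\xi$$

is covered by Example 3.2, and hence by Theorem 3.4. Suppose that both $\{a=0\}$ and $\{a>0\}$ have positive measure. For $\Lambda=0$, the associated N-function and its conjugate both fail the Δ₂-condition. Where $a=0$ and $\Lambda\ne0$, the flux $A(t,x,\xi)\cdot\xi'$ can grow quadratically while the energy grows like $|\xi|\log|\xi|$. At such points no condition of the form (19) can hold. $\square$

## 4. CONCLUDING REMARKS

We have solved (1), and the corresponding elliptic and parabolic systems, under (H1) and (H2). Density of regular fields is no longer needed for existence. It remains relevant to uniqueness: Zhikov's examples (see [21]) show that a strictly monotone equation can have several weak solutions of finite energy. When density does hold, it enlarges the class of test fields, as in [10, Proposition 3.2].

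Our selection of solutions uses Zorn's lemma, and we do not assert that a prescribed regularization converges to it. Hypothesis (H1) excludes linear growth, and principal parts depending on $u$ are not covered. Hypothesis (H2) is used only to make the brackets in Lemma 3.1(i) integrable. We do not know whether it can be omitted.
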